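# Design-free maxbias for the residual scale in polynomial time: the role of a clean sample of predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maxbias curves of the S, τ and MM residual scales are the same for every distribution of the predictors, but these estimators require a nonconvex minimization. We ask whether an estimator that runs in time polynomial in the number of predictors can share this property. It can, if it is also given an uncontaminated sample of predictors without responses. For a known error law with a continuous, symmetric, strictly unimodal density, we construct an estimator whose bias exceeds these curves by at most any fixed tolerance. This holds for every design and simultaneously for all contamination fractions up to any fixed $\bar\epsilon<1/2$. Leverage points are allowed and no moments are assumed. The degree of the polynomial depends on the tolerance, on $\bar\epsilon$ and on the error law. Without the additional sample, and assuming subexponential hardness of learning parities with noise, no polynomial-time scale estimator has a bias bounded over all designs and dimensions, at any fixed positive contamination fraction and Gaussian errors.

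*Keywords:* residual scale, maxbias, computational complexity, unlabeled data, semidefinite programming

*MSC:* 62F35, 62J05, 68Q17

## 1. Introduction

In a linear model, the residual scale sets the width of prediction intervals and the cutoff for flagging outliers, so it needs as much protection as the coefficients. In one respect it can be protected better. The maxbias of a regression estimator depends on the distribution of the predictors (Berrendero and Zamar, 2001). By contrast, Van Aelst, Willems, and Zamar (2013) showed that the S, τ and MM-scales have minimax bias in their classes, with curves determined by the error distribution alone. We call such a guarantee *design-free*.

Their guarantee concerns global minimizers of nonconvex criteria. High-breakdown fits are hard to compute (Bernholt, 2006; Hardt and Moitra, 2013), and the usual resampling approximations can lose their robustness (Hawkins and Olive, 2002). These results do not settle the matter for the scale, since a scale estimator need not produce a fit.

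Much is known about polynomial-time estimation of the coefficients. Klivans, Kothari, and Meka (2018) and Bakshi and Prasad (2021) allow leverage points but impose moment inequalities on the design. Chen, Koehler, Moitra, and Yau (2021) allow general designs, but only responses at randomly chosen positions may be corrupted. These bounds all hold up to constant factors and do not yield the maxbias curves. We know of no earlier design-free polynomial-time guarantee for the scale in the presence of leverage points.

We show that the answer depends on information that the maxbias curves do not involve. Given a clean sample from the design, the curves can be matched to any fixed tolerance in polynomial time, for all contamination fractions up to a fixed $\bar\epsilon<1/2$ (Theorem 1 and Corollary 1). For Gaussian errors and a known fraction, the same is true of the minimax bias among all estimators (Corollary 2). Without such a sample, and under a cryptographic assumption, no constant bound on the bias is achievable in polynomial time (Theorem 2). Our exponents are large, so the positive results show what is possible and are not a practical proposal.

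We now fix notation. The central model $H_0$ is
$$y=x^t\beta_0+\sigma_0u,\qquad x=(1,z^t)^t\in\mathbb R^p,\quad p\ge2,$$
where $z\sim G_0$ and $u\sim F_0$ are independent. We observe $n$ independent draws from a distribution $H$ in
$$\mathcal H_\epsilon=\{(1-\epsilon)H_0+\epsilon H^*: H^*\text{ arbitrary}\}.$$
A *reference sample* consists of $n$ further independent draws from $G_0$.

Write $F(t)=\Pr(|u|\le t)$ and $r_i(v)=y_i-x_i^tv$. For loss functions $\rho_0$ and $\rho$, put $g_0(s)=E\rho_0(u/s)$, $g(s)=E\rho(u/s)$ and $b=g(1)$. We use the following conditions.

**(A1)** $F_0$ is known and has a continuous even density $f_0$ that is strictly decreasing on $[0,\infty)$.

**(A2)** $\rho_0$ and $\rho$ are even, nondecreasing on $[0,\infty)$, continuous at $0$, and computable in polynomial time. They vanish at $0$ and tend to $1$ at infinity, and $g_0(1)=1/2$.

**(A3)** $s^2g(s)$ is nondecreasing.

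The explosion and implosion curves $s^\pm(\epsilon)$ of the S-scale solve
$$g_0(s^+)=\frac{1/2-\epsilon}{1-\epsilon},\qquad g_0(s^-)=\frac{1/2}{1-\epsilon}. \tag{1}$$
Those of the τ and MM-scales are
$$\sigma^+(\epsilon)=s^+\sqrt{\frac{(1-\epsilon)g(s^+)+\epsilon}{b}},\qquad \sigma^-(\epsilon)=s^-\sqrt{\frac{(1-\epsilon)g(s^-)}{b}}, \tag{2}$$
see Van Aelst et al. (2013, equations (18)–(21)).

To discuss computation, we suppose that an integer $B\ge1$ is given with
$$\|\beta_0\|\le2^B,\qquad \sigma_0\ge2^{-B}. \tag{3}$$
An algorithm may be randomized and reads the data to a precision of its choice. It runs in *polynomial time* if its number of bit operations is polynomial in $n$, $p$, $B$ and $\log(2+\text{largest absolute data entry})$. Our sample sizes and bias bounds do not depend on $B$.

Section 2 states the results that use a reference sample, and Section 3 constructs the estimator. Section 4 gives the lower bound. Section 5 is an Appendix with the proofs.

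## 2. Maxbias with a reference sample

If $\beta_0$ were known, we could use the distribution function of $|y-x^t\beta_0|$. For $H\in\mathcal H_\epsilon$ it lies between $(1-\epsilon)F(t/\sigma_0)$ and $(1-\epsilon)F(t/\sigma_0)+\epsilon$. Our main result computes a distribution function in almost the same band without knowing $\beta_0$ or $\epsilon$.

**Theorem 1.** *Assume (A1), and fix $\bar\epsilon<1/2$ and $\gamma\in(0,1/2)$. There are a constant $c$ and a polynomial-time algorithm with the following property. Let $p\ge2$ and $n\ge p^c$. Let $G_0$ be any distribution on $\mathbb R^{p-1}$, let (3) hold, and let $H\in\mathcal H_\epsilon$ with $0\le\epsilon\le\bar\epsilon$. From the observations and a reference sample, the algorithm computes a distribution function $\hat Q$ on $[0,\infty)$ such that, with probability at least $1-e^{-\sqrt n}$,*
$$(1-\epsilon)F(t/\sigma_0)-\gamma\ \le\ \hat Q(t)\ \le\ (1-\epsilon)F(t/\sigma_0)+\epsilon+\gamma\qquad\text{for all }t\ge0. \tag{4}$$
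*One can take $c\le C\gamma^{-2}\log(1/\gamma)$, where $C$ depends only on $F_0$ and $\bar\epsilon$.*

We now apply a generalized M-scale to $\hat Q$:
$$\hat s=\inf\Big\{s>0:\int\rho_0(t/s)\,d\hat Q(t)\le\tfrac12\Big\},\qquad \hat\sigma=\hat s\sqrt{\frac1b\int\rho(t/\hat s)\,d\hat Q(t)},$$
with $\hat\sigma=0$ if $\hat s=0$.

**Corollary 1** (S, τ and MM curves). *Assume (A1)–(A3) and fix $\bar\epsilon<1/2$ and $\eta>0$. There is a $\gamma>0$, not depending on $p$, $G_0$ or $\epsilon\in[0,\bar\epsilon]$, such that (4) implies*
$$s^-(\epsilon)-\eta\le\frac{\hat s}{\sigma_0}\le s^+(\epsilon)+\eta,\qquad \sigma^-(\epsilon)-\eta\le\frac{\hat\sigma}{\sigma_0}\le\sigma^+(\epsilon)+\eta .$$

The band also suffices to compete with estimators of unlimited computational power. Let $\varphi$ be the standard normal density. For $0<\epsilon<1/2$, let $\kappa>1$ solve
$$(1-\epsilon)\int\max\{\varphi(t),\varphi(t/\kappa)/\kappa\}\,dt=1. \tag{5}$$

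**Corollary 2** (Overall minimax bias). *Let $F_0=\Phi$, let $\epsilon\in(0,1/2)$ be known, and fix $\eta>0$. For small enough $\gamma$, (4) implies that a fixed multiple $\tilde\sigma$ of a fixed quantile of $\hat Q$ satisfies*
$$|\log(\tilde\sigma/\sigma_0)|\le\tfrac12\log\kappa+\eta.$$
*Conversely, for every $G_0$, every $n$ and every estimator that knows $G_0$, there are a central model and an $H\in\mathcal H_\epsilon$ under which this error is at least $\frac12\log\kappa$ with probability at least $1/2$.*

The statistical ingredients of Corollary 2 are classical: the two-point argument of Huber (1964), and the bias optimality of quantile scales (Martin and Zamar, 1989). What is new is that this bias can be approached in polynomial time for every design.

**Remark 1** (Contaminated responses). If the predictors also have distribution $G_0$ under $H^*$, half of the observations can serve as the reference sample. No additional data are then needed. This covers contamination of the error distribution, and contamination of the responses by a law that depends on $z$. In the latter model, Diakonikolas et al. (2026) give evidence of a gap between optimal and polynomial-time estimation of the coefficients. Our proof of the converse in Corollary 2 contaminates only the errors, so for fixed $\epsilon$ there is no such gap in the bias of the Gaussian scale.

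**Remark 2** (Efficiency). For Gaussian errors, compute $\hat\sigma$ with tolerance $\eta/3$, where $\eta<1$, and truncate the least squares scale to $[(1-\eta)\hat\sigma,(1+\eta)\hat\sigma]$. The bias bounds change by factors $1\pm\eta$. At the central model the truncation is inactive with probability tending to one as $n\to\infty$, so the result is fully efficient.

## 3. Construction of the estimator

Reweighting the observations by a function of $z$ changes the design but not the error distribution, and the curves (1)–(2) are insensitive to the design. We are therefore free to reweight until some fit is nearly exact, provided that we never raise the share of the outliers. Step 1 produces a large family of weightings that are safe in this sense. Step 2 finds a rough fit. Step 3 searches the family for a weighting under which the error of that fit is nearly constant.

**Constants.** Fix a rational $\lambda\in(\bar\epsilon,1/2)$ and a positive integer $M$ with $(1-\bar\epsilon)F(M)>1-\lambda$. Put $A=3M/(1-2\lambda)$. Let $\delta\le1/16$ be a sufficiently small multiple of $\gamma$, with $1/\delta$ an integer. Let $k$ be the smallest even integer such that
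$$\frac{20A}{\delta}\exp\Big(-\frac{3k\delta^2}{100A^2}\Big)\le\delta. \tag{6}$$
Let $\mathcal P_k$ be the space of polynomials in $z$ of degree at most $k$, and let $D$ be its dimension, so that $p\le D\le p^k$. We write $q(x)$ for $q(z)$.

**Rounding and pooling.** Round all data to multiples of the largest power of two below $\delta4^{-B}/(2p)$, and keep the same notation. By (3), an observation from $H_0$ now satisfies
$$y_i=x_i^t\beta_0+\sigma_0u_i+e_i,\qquad |e_i|\le\delta\sigma_0. \tag{7}$$
Its rounded predictor is independent of $u_i$ and has the same law as a rounded reference point.

Draw independent fair signs $\mu_1,\dots,\mu_n$. The $i$th *pooled point* is the $i$th observation if $\mu_i=1$, and the $i$th reference point if $\mu_i=-1$.

We use a result of Diakonikolas, Kane, and Tzamos (2021, Propositions 2.2 and 2.3, combined as in the proof of their Theorem 1.4). Given $N$ nonzero vectors $m_i\in\mathbb Z^D$, a deterministic polynomial-time algorithm finds a nonzero subspace $V$ containing $N_V\ge N\dim V/D$ of them. It also finds positive integer weights on these vectors such that
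$$\omega_im_im_i^t\preceq\frac{\dim V+1}{N_V}\sum_j\omega_jm_jm_j^t .$$
Apply this to the vectors of monomials of the pooled points in a nonempty set $S$, rescaled to be integral and distinct. The weights absorb the rescaling, and points outside $V$ receive weight zero. We obtain weights $\omega^S_i\ge0$, not all zero and determined by $S$ and the predictors, with
$$\omega_i^Sq(x_i)^2\le\frac{2D}{|S|}\sum_{j\in S}\omega_j^Sq(x_j)^2\qquad(i\in S,\ q\in\mathcal P_k). \tag{8}$$

**Step 1 (Safe weights).** Start with $S=\{1,\dots,n\}$. Test whether
$$\sum_{i\in S}(\mu_i-2\delta)\,\omega_i^Sq(x_i)^2\le0\qquad\text{for all }q\in\mathcal P_k. \tag{9}$$
If some $q$ violates (9), choose a set $U=\{i\in S:\omega_i^Sq(x_i)^2>t\}$, with $t\ge0$, for which
$$\sum_{i\in U}(\mu_i-\delta)>\frac{\delta|S|}{2D}. \tag{10}$$
Such a set exists, as shown in the proof of Lemma 1. Delete $U$ from $S$, recompute the weights and repeat.

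When (9) holds, let $I$ be the set of $i\in S$ with $\mu_i=1$ and $\omega_i^S>0$. Let $\omega_i$, $i\in I$, be these weights normalized to sum to one. If $S$ or $I$ is empty, the output is arbitrary. For $q\in\mathcal P_k$ not vanishing identically on $I$, define the *tilt*
$$P_q(i)=\frac{\omega_iq(x_i)^2}{\sum_{j\in I}\omega_jq(x_j)^2},\qquad i\in I.$$

Polynomial filtering against a reference sample has been developed for classification by Goel et al. (2024) and Klivans et al. (2025, 2026). Our version deletes points from both samples and uses (8) in place of moment conditions.

**Step 2 (Rough fit).** The variables are linear functionals $L$ and $L_i$, $i\in I$, on the polynomials in $\theta\in\mathbb R^p$ of degree at most $2k$. Minimize
$$\sum_{i\in I}\omega_iL_i\big[(y_i-x_i^t\theta)^{2k}\big] \tag{11}$$
subject to the following constraints.

(a) $L[1]=1$, and $0\le L_i[h^2]\le L[h^2]$ for all $i$ and all $h$ of degree at most $k$.

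(b) For every polynomial $W(x,\theta)$ of degree at most $k$ in $x$ and at most $k$ in $\theta$,
$$\sum_i\omega_iL_i[W(x_i,\theta)^2]\ge(1-\lambda)\sum_i\omega_iL[W(x_i,\theta)^2].$$

(c) $L[h^2]\le2^{2kB+1}$ for every monomial $h$ of degree at most $k$.

This is a semidefinite program. Take a feasible point within $2^{-2kB}$ of the minimum, and put $\hat v=(L[\theta_1],\dots,L[\theta_p])^t$. The program is a higher-degree version of the spectrally constrained relaxation of Chen et al. (2021).

**Step 3 (Best tilt).** Define
$$Q(t)=\max_{q,\ a\in\mathbb R}P_q\big(|r_i(\hat v)-a|\le t\big), \tag{12}$$
and let $\hat Q$ be $Q$ rounded down to a multiple of $\delta$.

Only the $O(n^2)$ intervals whose endpoints are residuals matter in (12). For each of them, the maximum over $q$ is a generalized eigenvalue, which can be compared with multiples of $\delta$ by exact semidefiniteness tests. Thus $\hat Q$ is a computable step distribution function.

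Multiplying by a squared polynomial in order to concentrate a scalar is a known device in sum-of-squares rounding (Barak, Kothari, and Steurer, 2017). Here it is applied to the design.

## 4. Maxbias without a reference sample

The reference sample is not needed on statistical grounds. By the Vapnik–Chervonenkis inequality and the unimodality of $f_0$, the function $\sup_vn^{-1}\#\{i:|r_i(v)|\le t\}$ satisfies (4) with high probability once $n$ is a large multiple of $p/\gamma^2$. We now show that the sample is needed on computational grounds.

For $w\in\{-1,1\}^d$ and $S\subseteq\{1,\dots,d\}$, let $\chi_S(w)=\prod_{j\in S}w_j$. In the problem of *learning parities with noise*, one sees independent pairs $(w,\xi)$ with $w$ uniform, and must distinguish two cases:

- $\xi$ is an independent fair sign;
- $\xi$ is $\chi_S(w)$ with its sign flipped independently with probability $\zeta$, where the hidden set $S$ is drawn once, uniformly.

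**(LPN)** For each fixed $\zeta\in(0,1/2)$, no randomized algorithm running in time $2^{O(\sqrt d\log d)}$ distinguishes the two cases with an advantage bounded away from zero as $d\to\infty$.

The fastest algorithms that we know of take time $2^{O(d/\log d)}$ (Blum, Kalai, and Wasserman, 2003). Subexponential assumptions of this kind are used in cryptography (Yu and Zhang, 2016).

**Theorem 2.** *Assume (LPN), let $F_0=\Phi$ and $B=p$, and fix $\epsilon\in(0,1/2)$ and $K>1$.*

*(i) No polynomial-time algorithm that uses $p^{O(1)}$ observations and no reference sample satisfies*
$$\Pr\big(\sigma_0/K\le\hat\sigma\le K\sigma_0\big)\ge2/3 \tag{13}$$
*for all large $p$, all $G_0$ on $\{-1,1\}^{p-1}$, all parameters satisfying (3) and all $H\in\mathcal H_\epsilon$. This remains true if the marginal law of $z$ under $H$ is known.*

*(ii) If $\mathcal H_\epsilon$ is replaced by the total variation ball of radius $\epsilon$ around $H_0$, the same holds even with a reference sample.*

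The hard examples are ordinary in appearance. Under $H$, the predictors form a two-level factorial design in $d$ factors, with all interactions up to order $O(\sqrt d)$. This design is orthogonal, and all its points have the same leverage. It is within $\epsilon/3$ of $G_0$ in total variation, so a slightly contaminated reference sample does not help either.

The proof uses the fact that a parity agrees with a polynomial of degree $O(\sqrt d)$ on most of the cube. Daniely (2016) used this fact to prove hardness of learning halfspaces. Part (ii) and Theorem 1 together separate the gross-error model from the total variation model. Blanc et al. (2025) obtained a separation in this spirit for classification.

**Remark 3.** The same examples give an unconditional bound for statistical query algorithms, which see $H$ only through approximate expectations of functions with values in $[-1,1]$. For large $d$, such an algorithm cannot achieve (13) with $2^{d/4}$ queries of tolerance $2^{-d/4}$, although $p=2^{O(\sqrt d\log d)}$.

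We do not know whether the exponent $c$ in Theorem 1 can be made independent of $\gamma$.

## 5. Appendix

In the proof of Theorem 1, constants in $O(\cdot)$ depend only on $F_0$ and $\bar\epsilon$. We assume $n\ge\max(D^4,n_0)$, where $n_0$ is a sufficiently large polynomial in $1/\delta$.

Using the mixture form of $H$, divide the pooled indices into the clean observations $\mathcal C$, the outliers $\mathcal O$ and the reference points $\mathcal R$. The pooled points are independent and belong to these classes with probabilities $(1-\epsilon)/2$, $\epsilon/2$ and $1/2$.

We twice use a standard fact. The unit sphere of a Euclidean space of dimension at most $D$ has a net of at most $9^D$ points such that the maximal absolute value of any quadratic form on the sphere is at most twice that on the net.

**Lemma 1.** *Step 1 runs in polynomial time. With probability at least $1-\frac12e^{-\sqrt n}$, the set $I$ is nonempty and every tilt satisfies*
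$$P_q(\mathcal C)\ge1-\epsilon-6\delta,\qquad \max_iP_q(i)\le\frac{64D}{\delta n}. \tag{14}$$

*Proof.* Gaussian elimination decides (9) and finds a rational violating $q$ when there is one. For such a $q$, put
$$\pi_i=\frac{\omega_i^Sq(x_i)^2}{\sum_{j\in S}\omega_j^Sq(x_j)^2}. \tag{15}$$
By (8), $\pi_i\le2D/|S|$. Hence
$$\delta<\sum_{i\in S}(\mu_i-\delta)\pi_i=\int_0^{2D/|S|}\sum_{i:\pi_i>t}(\mu_i-\delta)\,dt,$$
so some level set satisfies (10). It has more than $\delta|S|/(2D)$ elements. In particular there are at most $n$ rounds.

*The set $S$ stays large.* Except with probability $e^{-\delta^2n/8}$, we have $\sum_{i\le n}\mu_i\le\delta n/2$. On this event, adding (10) over the deleted sets gives, at every stage,
$$\delta(n-|S|)\le\sum_{i\notin S}\mu_i\le\delta n/2+|S|.$$
Therefore $|S|\ge\delta n/4$. Each round shrinks $S$ by a factor at most $1-\delta/(2D)$, so there are at most $R=\lceil(2D/\delta)\log(4/\delta)\rceil$ rounds.

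*Few final sets are possible.* Condition on all pooled predictors and on $\mathcal O$. Let $\mathcal S$ be the family of sets of size at least $\delta n/4$ that can be reached from $\{1,\dots,n\}$ by at most $R$ deletions of sets $\{i\in S:\omega_i^Sq(x_i)^2>t\}$, with arbitrary $q$ and $t\ge0$. This family is fixed under the conditioning.

For a given $S$, a deleted set is cut out by a union of two affine halfspaces from the monomial vectors multiplied by $\sqrt{\omega_i^S}$. By Sauer's lemma there are at most $(n+1)^{2D+2}$ such sets. Thus
$$\log|\mathcal S|\le R(2D+2)\log(n+1).$$

*Clean points and reference points balance.* Put $\xi_i=1$ on $\mathcal C$, $\xi_i=-(1-\epsilon)$ on $\mathcal R$, and $\xi_i=0$ on $\mathcal O$. Clean points and reference points have the same predictor law. Under the conditioning, each $i\notin\mathcal O$ therefore lies in $\mathcal C$ independently with probability $(1-\epsilon)/(2-\epsilon)$. So the $\xi_i$ are independent and centered.

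For fixed $S\in\mathcal S$ and $q$, the weights (15) satisfy $\sum\pi_i^2\le8D/(\delta n)$. Hoeffding's inequality gives
$$\Pr\Big(\Big|\sum_i\xi_i\pi_i\Big|>\delta/2\Big)\le2\exp\Big(-\frac{\delta^3n}{64D}\Big).$$
Take a net in $\mathcal P_k$, modulo the null space of the form $\sum_S\omega_i^Sq(x_i)^2$, and a union bound over $\mathcal S$. Except with probability $2|\mathcal S|9^D\exp(-\delta^3n/(64D))$,
$$\Big|\sum_{i\in S}\xi_i\pi_i\Big|\le\delta\qquad\text{for all }S\in\mathcal S\text{ and all }q. \tag{16}$$
Since $D\le n^{1/4}$, we have $\log(|\mathcal S|9^D)=O(\delta^{-2}n^{1/2}\log n)$, whereas $\delta^3n/D\ge\delta^3n^{3/4}$. For $n\ge n_0$ the two failure probabilities add up to at most $\frac12e^{-\sqrt n}$.

*Conclusion.* For the final $S$ and any $q$, condition (9) gives $\pi(\mathcal R)\ge\frac12-\delta$ and $\pi(\mathcal C\cup\mathcal O)\le\frac12+\delta$. By (16),
$$\pi(\mathcal C)\ge(1-\epsilon)\pi(\mathcal R)-\delta\ge\frac{1-\epsilon}2-2\delta\ge\frac18.$$
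Taking $q=1$ shows that $I$ is nonempty. In general $P_q$ is $\pi$ conditioned on $\mathcal C\cup\mathcal O$. Hence $P_q(\mathcal C)\ge(1-\epsilon-4\delta)/(1+2\delta)$ and $P_q(i)\le8\pi_i$, which gives (14). ∎

For fixed $x_i$, let $p_i(v,t)=\Pr\big(|\sigma_0u+x_i^t(\beta_0-v)|\le t\big)$, where $u\sim F_0$.

**Lemma 2.** *Conditionally on the event of Lemma 1, with probability at least $1-\frac12e^{-\sqrt n}$,*
$$P_q\big(i\in\mathcal C,\ |r_i(v)|\le t\big)=\sum_{i\in\mathcal C\cap I}P_q(i)\,p_i(v,t)+O(\delta) \tag{17}$$
*uniformly over all tilts, all $v\in\mathbb R^p$ and all $t\ge0$.*

*Proof.* Condition on the pooled predictors and on the three classes. Step 1 does not use the responses, so the weights are now fixed, and the $u_i$, $i\in\mathcal C$, are independent with law $F_0$. For fixed $q$ put
$$Z_q=\sup_{v,t}\Big|\sum_{i\in\mathcal C\cap I}P_q(i)\Big(1\{|\sigma_0u_i+x_i^t(\beta_0-v)|\le t\}-p_i(v,t)\Big)\Big|.$$
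By (14), $\sum_iP_q(i)^2\le\ell:=64D/(\delta n)$. The events in $Z_q$ are intersections of two halfspaces in $(u_i,x_i)$, so they produce at most $(n+1)^{2p+4}$ patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$EZ_q=O\big(\sqrt{\ell p\log n}\big)\le\delta/4.$$
The bounded differences inequality then gives $\Pr(Z_q>\delta/2)\le\exp(-\delta^2/(8\ell))$.

For fixed $(v,t)$, the sum in $Z_q$ is a quadratic form in $q$ on the sphere $\sum_I\omega_iq(x_i)^2=1$. The net argument yields $\sup_qZ_q\le\delta$, except with probability $9^D\exp(-\delta^2/(8\ell))\le\frac12e^{-\sqrt n}$.

Finally, by (7), the event $|r_i(v)|\le t$ lies between the events in $Z_q$ with thresholds $t-\delta\sigma_0$ and $t+\delta\sigma_0$. Moving $t$ by $\delta\sigma_0$ changes $p_i(v,t)$ by at most $2f_0(0)\delta$. This proves (17). ∎

**Lemma 3.** *Step 2 runs in polynomial time. If (14) and (17) hold and $\delta$ is small enough, then*
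$$\sum_{i\in I}\omega_i\big(x_i^t(\hat v-\beta_0)\big)^{2k}\le(A\sigma_0)^{2k}. \tag{18}$$

It is essential that $A$ does not depend on $k$.

*Proof.* A rational semidefinite program can be solved in polynomial time, with an exactly feasible rational output and an additive error of polynomial bit size, provided that we know a relative interior point of its feasible set and inner and outer radii of polynomial bit size (de Klerk and Vallentin, 2016, Theorem 1.1).

Our program has polynomial size, and (a) and (c) bound all its variables. Write (b) using a basis of $\mathcal P_k$ modulo the polynomials that vanish on $I$. Let $L$ be expectation under the uniform law on $[-1,1]^p$, and let $L_i=(1-\lambda/2)L$. Then all the matrix inequalities hold strictly. The matrices are rational, of polynomial size and of polynomial bit size, so their smallest eigenvalues are at least $2^{-\mathrm{poly}}$. This supplies the inner radius.

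Let $J=\{i\in\mathcal C\cap I:|r_i(\beta_0)|\le M\sigma_0\}$. By (14) and (17), $P_q(J)\ge(1-\bar\epsilon)F(M)-O(\delta)\ge1-\lambda$ for every tilt. Equivalently,
$$\sum_{i\in I\setminus J}\omega_iq(x_i)^2\le\lambda\sum_{i\in I}\omega_iq(x_i)^2\qquad(q\in\mathcal P_k). \tag{19}$$
Hence we obtain a feasible point by letting $L$ be evaluation at $\beta_0$, with $L_i=L$ on $J$ and $L_i=0$ elsewhere. Its value is at most $(M\sigma_0)^{2k}$. The computed solution therefore has value at most $2(M\sigma_0)^{2k}$.

For the computed solution, put $\Delta_i(\theta)=x_i^t(\theta-\beta_0)$ and $\Lambda=\sum_I\omega_iL[\Delta_i^{2k}]$. Constraint (b) with $W=(x^t(\theta-\beta_0))^k$ gives
$$(1-\lambda)\Lambda\le\sum_{i\in I}\omega_iL_i[\Delta_i^{2k}]. \tag{20}$$

Expand $W=\sum_jm_j(x)h_j(\theta)$ in the monomials $m_j$ of $\mathcal P_k$. By (a), the matrix $(L[h_jh_l])$ is positive semidefinite. Thus $x\mapsto L[W(x,\theta)^2]$ is a sum of squares of elements of $\mathcal P_k$. By (a) and (19),
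$$\sum_{i\in I\setminus J}\omega_iL_i[\Delta_i^{2k}]\le\sum_{i\in I\setminus J}\omega_iL[\Delta_i^{2k}]\le\lambda\Lambda. \tag{21}$$

A nonnegative polynomial in one variable is a sum of squares. So $L$ and $L_i$ preserve inequalities between polynomials of degree at most $2k$ in $x_i^t\theta$. Apply $L_i$ to
$$\Delta_i^{2k}\le2^{2k-1}\big\{(y_i-x_i^t\theta)^{2k}+r_i(\beta_0)^{2k}\big\}.$$
Since $L_i[1]\le1$ and all terms of (11) are nonnegative,
$$\sum_{i\in J}\omega_iL_i[\Delta_i^{2k}]\le\tfrac32(2M\sigma_0)^{2k}. \tag{22}$$

Combining (20)–(22) gives $\Lambda\le\frac32(2M\sigma_0)^{2k}/(1-2\lambda)\le(A\sigma_0)^{2k}$. Finally, $t^{2k}$ lies above its tangent at $L[\Delta_i]$, so $L[\Delta_i]^{2k}\le L[\Delta_i^{2k}]$. As $L[\Delta_i]=x_i^t(\hat v-\beta_0)$, (18) follows. ∎

**Lemma 4.** *Let $k$ be even, let $0<\vartheta<1$, and let $T$ be a random variable with $ET^{2k}\le1$. There are $a\in[-2,2]$ and a polynomial $h$ of degree $k$ such that $Eh(T)^2>0$ and*
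$$\frac{E[h(T)^21\{|T-a|>\vartheta\}]}{Eh(T)^2}\le\frac{20}{\vartheta}\exp\Big(-\frac{3k\vartheta^2}{100}\Big).$$

*Proof.* We have $\Pr(|T|\le2)\ge1/2$. Divide $[-2,2]$ into at most $5/\vartheta$ intervals of length at most $\vartheta$. One of them has probability at least $\vartheta/10$. Let $a$ be its midpoint, and put
$$h(t)=\Big(1-\frac{(t-a)^2}{25}\Big)^{k/2}.$$
Then $Eh(T)^2\ge(\vartheta/10)(1-\vartheta^2/100)^k$.

If $|t|\le3$ and $|t-a|>\vartheta$, then $h(t)^2\le(1-\vartheta^2/25)^k$. If $|t|>3$, both $1$ and $(t-a)^2/25$ are at most $t^2/9$, so $h(t)^2\le9^{-k}t^{2k}$. The numerator is therefore at most
$$(1-\vartheta^2/25)^k+9^{-k}\le2(1-\vartheta^2/25)^k.$$
The claim follows from $(1-4s)/(1-s)\le e^{-3s}$ with $s=\vartheta^2/100$. ∎

*Proof of Theorem 1.* By (6), $k=O(\delta^{-2}\log(1/\delta))$. Take $c=\max(4k,\log_2n_0)$, so that $n\ge p^c$ implies $n\ge\max(D^4,n_0)$. All three steps run in polynomial time. With probability at least $1-e^{-\sqrt n}$, both (14) and (17) hold, and we work on this event. Subtracting a constant from the residuals only changes the intercept, so (17) applies to every term in (12).

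For the upper bound, (A1) gives $p_i(v,t)\le F(t/\sigma_0)$. For every tilt and every $v$,
$$P_q(|r_i(v)|\le t)\le1-P_q(\mathcal C)\{1-F(t/\sigma_0)\}+O(\delta)\le(1-\epsilon)F(t/\sigma_0)+\epsilon+O(\delta).$$

For the lower bound, let $T$ take the value $x_i^t(\beta_0-\hat v)/(A\sigma_0)$ with probability $\omega_i$. By Lemma 3, $ET^{2k}\le1$. Apply Lemma 4 with $\vartheta=\delta/A$ to obtain $a$ and $h$. Put
$$q(x)=h\big(x^t(\beta_0-\hat v)/(A\sigma_0)\big)\in\mathcal P_k,$$
and let $v$ be $\hat v$ with its intercept increased by $A\sigma_0a$.

By (6), $|x_i^t(\beta_0-v)|\le\delta\sigma_0$ outside a set of $P_q$-probability at most $\delta$. Where this bound holds, $p_i(v,t)\ge F(t/\sigma_0)-2f_0(0)\delta$. Now (14) and (17) give
$$Q(t)\ge P_q(i\in\mathcal C,\ |r_i(v)|\le t)\ge(1-\epsilon)F(t/\sigma_0)-O(\delta).$$
Since $|\hat Q-Q|\le\delta$, choosing $\delta$ to be a small multiple of $\gamma$ proves (4). ∎

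*Proof of Corollary 1.* Measure $t$ in units of $\sigma_0$. The upper level sets of $t\mapsto\rho(t/s)$ are half-lines, and (4) also holds for left limits at $t>0$. Integrating over the levels gives, for every $s>0$,
$$(1-\epsilon)g(s)-\gamma\le\int\rho(t/s)\,d\hat Q(t)\le(1-\epsilon)g(s)+\epsilon+\gamma. \tag{23}$$
The same holds for $\rho_0$ and $g_0$.

By (A1) and (A2), $g_0$ is continuous and strictly decreasing from $1$ to $0$. For $\gamma<1/2-\bar\epsilon$ it follows that $s_\gamma^-\le\hat s\le s_\gamma^+$, where
$$g_0(s_\gamma^-)=\frac{1/2+\gamma}{1-\epsilon},\qquad g_0(s_\gamma^+)=\frac{1/2-\epsilon-\gamma}{1-\epsilon}.$$
By (23) and (A3),
$$(1-\epsilon)(s_\gamma^-)^2g(s_\gamma^-)-\gamma(s_\gamma^+)^2\ \le\ b\hat\sigma^2\ \le\ (s_\gamma^+)^2\{(1-\epsilon)g(s_\gamma^+)+\epsilon+\gamma\}.$$
As $\gamma\to0$, these bounds converge to those given by (1) and (2), uniformly in $\epsilon\in[0,\bar\epsilon]$. Since (23) holds for all $s$, the argument also covers computing $\hat s$ by bisection to a small relative error. ∎

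*Proof of Corollary 2.* There is a $t_*>0$ such that $\varphi(t)>\varphi(t/\kappa)/\kappa$ exactly when $|t|<t_*$. Equation (5) then says that
$$\alpha:=(1-\epsilon)F(t_*)=(1-\epsilon)F(t_*/\kappa)+\epsilon.$$
By (4), the $\alpha$-quantile $\hat t$ of $\hat Q$ satisfies $t_*/\kappa-o(1)\le\hat t/\sigma_0\le t_*+o(1)$ as $\gamma\to0$. Take $\tilde\sigma=\sqrt\kappa\,\hat t/t_*$.

For the converse, let $z\sim G_0$, and let $y$ be independent of $z$ with density $(1-\epsilon)\max\{\varphi(t),\varphi(t/\kappa)/\kappa\}$. This distribution belongs to $\mathcal H_\epsilon$ both for $(\beta_0,\sigma_0)=(0,1)$ and for $(0,\kappa)$. Every number is at logarithmic distance at least $\frac12\log\kappa$ from one of these two scales. ∎

*Proof of Theorem 2.* By decreasing $\epsilon$ and increasing $K$, we may take both rational. Put $\sigma_*=1/(2K^2)$, and let $\varphi_*$ be the $N(0,\sigma_*^2)$ density.

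*Decomposing the normal density.* Let $\nu$ be $N(0,1-\sigma_*^2)$ conditioned on an interval $[-R,R]$ of probability at least $1-\epsilon/6$. Then $\nu*\varphi_*\le\varphi/(1-\epsilon/6)$.

Since $\sigma_*<1$, the functions $a\mapsto\varphi_*(y-a)/\varphi(y)$, $y\in\mathbb R$, are uniformly bounded and uniformly Lipschitz on $[-R,R]$. Approximate $\nu$ weakly by uniform distributions on $2^m$ rational points of this interval. For some fixed $m$ we obtain a function $a:\{-1,1\}^m\to[-R,R]$ such that, for uniform $\xi$, the density $f_1$ of $a(\xi)+\sigma_*u$ satisfies $(1-\epsilon/3)f_1\le\varphi$. Thus
$$\varphi=(1-\epsilon/3)f_1+(\epsilon/3)f_2$$
for a density $f_2$, which can be sampled by rejection from $\varphi$. None of these objects depends on $d$.

*The transformation.* Let $r=\big\lceil\sqrt{2d\log(6\cdot2^m/\epsilon)}\,\big\rceil$. Given $(w,\xi)\in\{-1,1\}^d\times\{-1,1\}^m$, put
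$$x=(\chi_T(w))_{|T|\le r},$$
where $T=\emptyset$ gives the intercept. With probability $1-\epsilon/3$ put $y=a(\xi)+\sigma_*u$, and otherwise draw $y$ from $f_2$. Here $d\le p\le(d+1)^r=2^{O(\sqrt d\log d)}$.

*First case.* If $\xi$ is uniform and independent of $w$, then $y$ is standard normal and independent of $x$. This is an uncontaminated central model with $\sigma_0=1$.

*Second case.* Let $\xi_j$ be $\chi_{S_j}(w)$, flipped independently with probability $\zeta=\epsilon/(3m)$, for $j=1,\dots,m$. For $J\subseteq\{1,\dots,m\}$, let $S_J$ be the symmetric difference of the $S_j$ with $j\in J$. The Fourier expansion of $a$ gives
$$a(\chi_{S_1}(w),\dots,\chi_{S_m}(w))=\sum_J\hat a_J(-1)^{N_J(w)},\qquad N_J(w)=\sum_{l\in S_J}\frac{1-w_l}2. \tag{24}$$

Let $Z$ be the set of $w$ with $|N_J(w)-|S_J|/2|\le r/2$ for all $J$. By Hoeffding's inequality,
$$\Pr(w\notin Z)\le2^{m+1}e^{-r^2/(2d)}\le\epsilon/3.$$
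On $Z$, each $N_J$ takes at most $r+1$ integer values. By Lagrange interpolation, $(-1)^{N_J}$ agrees on $Z$ with a polynomial of degree at most $r$ in $w$. This polynomial is bounded by $(r+1)d^r$ on the whole cube.

Hence (24) equals $x^t\beta_0$ on $Z$ for some $\beta_0$. By Parseval's identity, $\|\beta_0\|\le2^mR(r+1)d^r$. For large $d$, condition (3) holds with $B=p$ and $\sigma_0=\sigma_*$.

Let $\mathcal E$ be the event that $w\in Z$, that no sign is flipped, and that $y$ is not drawn from $f_2$. Then $\Pr(\mathcal E)\ge1-\epsilon$. Given $\mathcal E$, the vector $w$ is uniform on $Z$, and $y=x^t\beta_0+\sigma_*u$ with $u$ standard normal and independent of $w$. So the law of $(y,z)$ belongs to $\mathcal H_\epsilon$, where $\sigma_0=\sigma_*$ and $G_0$ is induced by the uniform law on $Z$.

*The reduction.* Suppose an estimator satisfies (13). With probability at least $2/3$, it returns a value of at least $1/K$ in the first case, and of at most $1/(2K)$ in the second. It thus distinguishes the cases with advantage at least $1/3$, in time $2^{O(\sqrt d\log d)}$. Generating the responses to the polynomially many digits that it reads changes this advantage by $o(1)$.

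Given a stream of pairs from the parity problem, choose $j$ uniformly from $\{1,\dots,m\}$. Use the given sign as $\xi_j$. Generate $\xi_1,\dots,\xi_{j-1}$ as noisy parities with independent uniform sets of our own, and $\xi_{j+1},\dots,\xi_m$ as fair signs. The differences between successive values of $j$ telescope, so the advantage is at least $1/(3m)-o(1)$. This contradicts (LPN). The marginal law of $z$ is the same fixed factorial law throughout, which completes (i).

For (ii), take $G_0$ to be this factorial law. A reference sample can then be simulated. In the second case, $(x,y)$ coincides with $(x,x^t\beta_0+\sigma_*u)$ on $\mathcal E$. Its law is therefore within $\epsilon$ of the central model in total variation, and the same reduction applies. ∎

*Proof of Remark 3.* For a query $\psi(x,y)\in[-1,1]$, let $\hat\psi(S,J)$ be the Fourier coefficients of $E[\psi\mid w,\xi]$. The expectations of $\psi$ in the two cases differ by
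$$\sum_{J\ne\emptyset}(1-2\zeta)^{|J|}\hat\psi(S_J,J).$$
For independent uniform $S_1,\dots,S_m$, each $S_J$ with $J\neq\emptyset$ is uniform. By the Cauchy–Schwarz inequality and Parseval's identity, the difference has mean square at most $2^{m-d}$.

Answer every query by its expectation in the first case. By Markov's inequality, all $2^{d/4}$ answers are also within $2^{-d/4}$ of the expectations in the second case, except with probability $2^{m-d/4}$. So the algorithm cannot satisfy (13) in both cases. ∎
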